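# A Majority Rule for Liability: Mendelian Randomization with a Binary Exposure and Unrestricted Pleiotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many exposures in Mendelian randomization (MR) are diseases, and the standard genetic model for a disease is a threshold on a latent liability. MR GENIUS allows every instrument to be invalid, but it is inconsistent in this model. We show that a single polygenic score nevertheless identifies the average causal effect. The direct effect of the score may be arbitrary, the confounder distribution may be unknown, and the confounders may modify the causal effect. The key condition is a majority rule for the liability. When liability is normal, the rule says that confounders explain less than one half of the variance left by the score. The constant one half is sharp. Identification extends to gene–confounder interaction, population stratification, effects of the liability itself, risk ratios from cases alone, and censored survival outcomes. For bounded outcomes we construct confidence sets that shrink polynomially in the sample size, and in the normal model with a constant effect we determine the exact minimax exponent.

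**Keywords:** confounding, exclusion restriction, G-estimation, instrumental variable, liability threshold, uncertainty principle.

## 1. Introduction

Mendelian randomization (MR) uses inherited genetic variation to learn about the effect of an exposure on an outcome when the two share unmeasured causes. A genetic score is a valid instrumental variable (IV) if:

**(a)** it predicts the exposure;

**(b)** it is unrelated to the unmeasured confounders;

**(c)** it reaches the outcome only through the exposure.

Pleiotropy makes (c) doubtful for almost any polygenic score. Disease exposures raise a further difficulty. Genes act on an underlying liability (Falconer, 1965), which can affect the outcome even in people whose disease status does not change (Burgess and Labrecque, 2018; Howe et al., 2022).

Three lines of work address the failure of (c). The first restricts the direct effects across many variants, through a majority, plurality or orthogonality condition (Kang et al., 2016; Guo et al., 2018; Bowden et al., 2015). The second restricts the functional form of the direct effect. Heckman (1978) combines linear equations with jointly normal errors. Pan et al. (2024) remove normality and allow heterogeneous effects, but keep outcome regressions that are linear in the covariates.

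The third line leaves the direct effect arbitrary. Building on Lewbel (2012), Tchetgen Tchetgen, Sun and Walter (2021) introduced MR GENIUS, which identifies the effect from the dependence of exposure variance on genotype. Sun et al. (2022) and Ye et al. (2024) developed its semiparametric and many-weak-IV theory. Heteroscedasticity is nearly automatic for a binary exposure, but the method then relies on genes and confounders combining additively on the risk scale, up to orthogonality conditions. It also restricts selection on the individual causal effect. Versions exist for a multiplicative risk scale (see also Liu et al., 2026). The odds ratio version assumes that genotype is independent of the confounders among the unexposed, which randomization does not deliver. None of these covers a liability threshold.

We show that the liability model has its own source of identification. Suppose that part of the liability is independent normal noise, and that this part outweighs the confounded part. Then the average causal effect is identified, whatever the direct effect of the score. The share of exposure variation due to confounders is a familiar sensitivity parameter (Imbens, 2003; Cinelli and Hazlett, 2020), and bounding it usually gives an interval. In the normal liability model, any bound below one half gives a point.

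Normal noise has been used for identification before. Eckles et al. (2020) use it in regression discontinuity designs, where the variable that crosses the threshold is observed. Miao et al. (2016) study probit selection with normal and normal mixture outcomes. Here the liability is never observed, and the outcome distribution is unspecified. Our argument uses tail behavior, as does identification at infinity (Chamberlain, 1986), but the score need not take extreme values. The analytic tool is the Phragmén–Lindelöf argument behind the uncertainty principle of Hardy (1933).

Section 2 states the model. Section 3 gives the identification theorem and its converse. Section 4 treats multiplicative effects, case-only sampling and survival outcomes. Section 5 concerns estimation, and Section 6 discusses limitations. Proofs are in the appendices.

## 2. Notation and definitions

We observe $n$ independent copies of $(S,A,Y)$, where $S$ is a real-valued function of the genotype $G$, $A$ is a binary exposure and $Y$ is an outcome. The potential outcomes $Y(0),Y(1)$ are integrable, and $Y=Y(A)$. The target is
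$$\beta=E\{Y(1)-Y(0)\}.$$
The unmeasured confounder $U$ takes values in an arbitrary measurable space. The noise $Z$ is standard normal and independent of $(S,U)$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $c,C$ for positive constants that may change between lines.

Call a real measurable function $k(x,t,u)$ *regular*, relative to a probability measure $\nu$ for $u$, if it extends to an entire function of $(x,t)$ for each $u$ and, for every $\varepsilon>0$,
$$M_\varepsilon(u)=\sup_{(z,w)\in\mathbb C^2}|k(z,w,u)|\,e^{-\varepsilon(|z|^2+|w|^2)}$$
has finite moments of all orders under $\nu$. Any function of $u$ alone with all moments finite is regular. So are polynomials in $(x,t)$ with such coefficients, and $\exp\{x\,d(u)\}$ for bounded $d$. Sums and products of regular functions are regular.

**Assumption 1 (liability threshold).** For unknown functions $\alpha$ and $\lambda$, with $|\lambda|\le\Lambda<\infty$,
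$$A=1\{\lambda(U)S+\alpha(U)+Z>0\}.$$

**Assumption 2 (score and confounder).** Given $S=x$, the confounder has density $q(x,u)/Q(x)$ with respect to $\nu$. Here $q$ is unknown, regular, and positive for real $x$, and $Q(x)=\int q(x,u)\,\nu(du)$.

**Assumption 3 (outcome).** For an arbitrary function $b$ and unknown regular functions $m_0,m_1$,
$$E\{Y(a)\mid S,Z,U\}=b(S)+m_a(S,Z,U),\qquad a=0,1.$$

Assumptions 1 and 2 define, for every real $x$, the risk of exposure
$$p(x)=Q(x)^{-1}\int\Phi\{\lambda(u)x+\alpha(u)\}\,q(x,u)\,\nu(du).$$

**Assumption 4 (majority rule).** For some $C_0<\infty$ and some $\kappa>\Lambda^2/4$,
$$p(-x)+1-p(x)\le C_0e^{-\kappa x^2},\qquad x\ge0.$$

The *basic model* is the case in which $U$ is independent of $S$ and $m_a=m_a(U)$. It already allows an arbitrary direct effect $b$, and arbitrary dependence between the causal effect $m_1(U)-m_0(U)$ and selection into exposure.

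The general model allows more. Confounders may interact with the score in both equations, and the score may modify the causal effect polynomially. If $\alpha(U)$ has all moments, the outcome may contain any polynomial in the liability itself. Condition (b) may also fail: stratification of the form $S\mid U\sim N\{d(U),1\}$, with $d$ bounded, satisfies Assumption 2.

To interpret Assumption 4, consider the *normal liability model*
$$A=1\{S+V>0\},\qquad V=\rho U+\sigma Z,\qquad \rho=r^{1/2},\quad\sigma=(1-r)^{1/2}, \tag{2.1}$$
where $U\sim N(0,1)$ is independent of $S$. The parameter $r\in[0,1)$ is the confounded share of residual liability variance. Here $p=\Phi$ and $\lambda=1/\sigma$, so Assumption 4 can be satisfied exactly when $r<1/2$. If (2.1) holds conditionally on $G$, then $S=\Phi^{-1}\{\Pr(A=1\mid G)\}$ is itself identified, whatever the genetic architecture.

The confounder need not be normal. Suppose that $U$ is independent of $S$ and that $\lambda$ takes values in $[\lambda_-,\Lambda]$ with $\lambda_->0$. If $\alpha(U)$ is sub-Gaussian with variance proxy $\varsigma^2$, Chernoff's bound gives Assumption 4 whenever $1+\varsigma^2<2(\lambda_-/\Lambda)^2$. For constant $\lambda>0$, the assumption also holds for every bounded $\alpha(U)$, however large its variance. In no case does it limit the effect of $U$ on the outcome.

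A *structure* is a specification satisfying the stated assumptions. A quantity is *identified* if it agrees across all structures with the same observed law. Structures may have different confounder spaces and different constants $\Lambda,\kappa,C_0$.

## 3. Identification under violation of exclusion restriction

**Theorem 3.1.** *Suppose that Assumptions 1–4 hold and that the support of $S$ has a finite accumulation point. Then $E\{Y(0)\mid S\}$ and $E\{Y(1)\mid S\}$ are identified. In particular, so are $\beta$ and the average effect among the exposed.*

The proof is in Appendix A.2. Its mechanism is easiest to see in the basic model. Like MR GENIUS, we remove $b$ by passing to $\Gamma(x)=\operatorname{cov}(A,Y\mid S=x)$. Direct calculation gives
$$\Gamma(x)=K(x)-p(x)T(x), \tag{3.1}$$
where
$$\begin{aligned}
K(x)&=E\big[\{m_1(U)-Em_0(U)\}\,\Phi\{\lambda(U)x+\alpha(U)\}\big],\\
T(x)&=E\big[\{m_1(U)-m_0(U)\}\,\Phi\{\lambda(U)x+\alpha(U)\}\big].
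\end{aligned}$$
Since $K(x)\to\beta$ as $x\to\infty$, it suffices to separate the two terms in (3.1).

The first term is a mixture of probit curves, so it grows no faster than $e^{\Lambda^2y^2/2}$ at the imaginary score $iy$. The second is a product of two small quantities at low scores, so it decays essentially like $e^{-2\kappa x^2}$. If $2\kappa>\Lambda^2/2$, only the zero function has both properties. The decomposition is therefore unique.

**Lemma 3.1.** *Let $0\le\kappa_1<\kappa_2$ and $B\ge0$. There is $\delta\in(0,1)$ with the following property. If $R>0$ and an entire function $F$ satisfies*
$$|F(z)|\le e^{B|z|^2}\ \ (|z|\le R),\qquad |F(iy)|\le e^{\kappa_1y^2}\ \ (|y|\le R),\qquad |F(x)|\le e^{-\kappa_2x^2}\ \ (0\le x\le R),$$
*then $|F(z)|\le e^{-\delta^2R^2}$ for $|z|\le\delta R/2$. In particular, $F\equiv0$ if the bounds hold for all $R$, up to a fixed constant factor.*

The last assertion is classical (see Levin, 1996). We prove the local form in Appendix A.1 because it also gives rates of estimation.

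### 3.1 Sharpness of the majority rule

**Theorem 3.2.** *In model (2.1) with $r\ge1/2$, there is an odd function $h$ with $|h|\le1$ such that*
$$E\{h(U)\mid A,S\}=A-\Phi(S). \tag{3.2}$$
*Consequently, whatever the law of $S$, the effect $\beta$ is not identified at any structure with a binary outcome whose conditional success probabilities are bounded away from zero and one. This remains true if $r$ is known and the causal effect is assumed constant.*

The proof is in Appendix A.3. At $r=1/2$, the bound in Assumption 4 holds with $\kappa=\Lambda^2/4=1/2$. The strict inequality in that assumption therefore cannot be weakened. At this boundary, the confounder that imitates a causal effect is $h(U)=\operatorname{sign}(U)$.

### 3.2 Comparison with MR GENIUS

Take model (2.1) with $S\sim N(\mu,s^2)$, $\mu\ne0$, and $m_a=\beta a+\eta U$. Then
$$\Gamma(x)=\beta\,\Phi(x)\Phi(-x)+\eta\rho\,\phi(x).$$
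By Stein's identity, the MR GENIUS estimand with instrument $S$ is
$$\frac{\operatorname{cov}\{S,\Gamma(S)\}}{\operatorname{cov}\{S,\operatorname{var}(A\mid S)\}}
=\beta+\eta\rho\,\frac{E\{S\phi(S)\}}{E[\{2\Phi(S)-1\}\phi(S)]}.$$
Both functions of $S$ in the last ratio are odd. Folding the integrals onto $x>0$ shows that the ratio is a weighted average of $x/\{2\Phi(x)-1\}\ge(\pi/2)^{1/2}$. Thus the absolute bias is at least $(\pi/2)^{1/2}|\eta|\rho$, however strong the score. The heteroscedasticity condition holds here, but the orthogonality conditions of MR GENIUS fail.

## 4. Generalizations

All results can be applied within levels of observed covariates. We next consider other outcome models.

### 4.1 Multiplicative causal effects and case-only sampling

**Assumption 3\*.** For an arbitrary positive function $b$, and regular functions $m_0,m_1$ that are positive at real arguments,
$$E\{Y(a)\mid S,Z,U\}=b(S)\,m_a(S,Z,U).$$

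**Theorem 4.1.** *Suppose that Assumptions 1, 2, 3\* and 4 hold and that the support of $S$ has a finite accumulation point.*

*(i) The functions $E\{Y(0)\mid S\}$ and $E\{Y(1)\mid S\}$ are identified.*

*(ii) Suppose also that $Y$ is binary and that $m_0,m_1$ are bounded above and away from zero at real arguments. Then the causal risk ratio $E\{Y(1)\mid S\}/E\{Y(0)\mid S\}$ is identified from the law of $(S,A)$ given $Y=1$.*

*In model (2.1) with $r\ge1/2$, the causal risk ratio is not in general identified, even from the full law of $(S,A,Y)$.*

The proof is in Appendix A.4. Part (ii) requires no controls, no external exposure distribution and no rare outcome approximation.

### 4.2 Censored failure times

Suppose that the potential failure time $Y(a)$ has hazard
$$h_g(y,S)+h_a(y,U)$$
given $(S,Z,U)$, where $h_g,h_0,h_1$ are nonnegative, locally integrable and otherwise unrestricted. Then $1\{Y(a)>y\}$ satisfies Assumption 3\* for each $y$, with $0<m_a(U)\le1$.

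Assume that censoring is independent of failure given $(A,S)$, and that follow-up beyond $y$ has positive conditional probability. Then $\Pr(Y>y\mid A,S)$ is identified. Under Assumptions 1, 2 and 4 and the support condition, Theorem 4.1(i) identifies both counterfactual survival probabilities at $y$. The hazard difference may vary arbitrarily with time and with the confounder.

## 5. Estimation

Theorem 3.1 uses analytic continuation, which often permits only logarithmic rates. The rates here are much faster.

### 5.1 Unknown confounder distribution and heterogeneous effects

Fix $\Lambda$, $C_0$ and $\kappa>\Lambda^2/4$. Let $\mathcal M$ be the class of basic models satisfying Assumptions 1–4 with these constants and with $0\le Y(a)\le1$. For each member, (3.1) defines $\Gamma$ on the whole line.

**Lemma 5.1.** *There are constants $c,C$, depending only on $(\Lambda,\kappa,C_0)$, such that for every $R>0$ and any two members of $\mathcal M$,*
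$$\sup_{-R\le x\le0}|\Gamma(x)-\widetilde\Gamma(x)|\le e^{-2\kappa R^2}
\quad\Longrightarrow\quad
|\beta-\widetilde\beta|\le Ce^{-cR^2}.$$

Thus an error $\varepsilon$ in $\Gamma$, over a range of order $\{\log(1/\varepsilon)\}^{1/2}$, produces an error in $\beta$ bounded by a power of $\varepsilon$. Since $\Gamma$ is Lipschitz, a discrete score with finely spaced support over this range gives a narrow identified set. Also, a uniform error $\varepsilon$ in $\Pr(A=1\mid S,U)$ changes (3.1) by at most $3\varepsilon$, so small departures from normal noise have small consequences.

To construct a confidence set, divide the line into bins $(jn^{-1/4},(j+1)n^{-1/4}]$. Retain those containing at least $n^{1/2}$ observations. Let $\widehat\Gamma(x)$ be the covariance of $A$ and $Y$ under the empirical distribution in the bin containing $x$. Put
$$\varepsilon_n=(6+2\Lambda)\,n^{-1/4}(\log n)^{1/2}.$$
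Let $\mathcal C_n$ collect the values of $\beta$ over all members of $\mathcal M$ for which $|\Gamma-\widehat\Gamma|\le\varepsilon_n$ on every retained bin.

**Theorem 5.1.** *For every member of $\mathcal M$, every law of $S$ and every $n\ge3$, the set $\mathcal C_n$ contains $\beta$ with probability at least $1-1/n$. Moreover, for a fixed law of $S$ there is $c>0$ such that, with probability tending to one uniformly over $\mathcal M$:*

*(i) if $S$ has density at least $c_1e^{-c_2x^2}$ on $(-\infty,0]$ for some $c_1,c_2>0$, then $\operatorname{diam}\mathcal C_n\le n^{-c}$;*

*(ii) if $S$ has density bounded away from zero on some interval, however short, then $\operatorname{diam}\mathcal C_n\le n^{-c/\log\log n}$.*

Both results are proved in Appendix B.1. No smoothness of $b$ is used.

### 5.2 The exact minimax exponent

Consider model (2.1) with $0<r<1/2$ and $S\sim N(\mu,s^2)$, where $r,\mu$ and $s>0$ are known. Let $\mathcal N$ be the class of structures with $0\le Y(a)\le1$ and
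$$E\{Y(a)\mid S,Z,U\}=\beta a+b(S)+h(U),$$
where $b$ and $h$ are arbitrary. Write $v=s^2/(1+s^2)$ for the share of liability variance explained by the score, and define
$$\ell=\Big(1+\frac{2vr}{1-r}\Big)^{1/2},\qquad
\zeta_0=\frac{\ell-1}{\ell+1},\qquad
\zeta_1=\frac{1+2v-\ell}{1+2v+\ell},\qquad
\theta=1-\frac{\log\zeta_1}{\log\zeta_0}.$$
The majority rule gives $0<\zeta_0<\zeta_1<1$, so $0<\theta<1$.

**Theorem 5.2.** *As $n\to\infty$,*
$$\inf_{\widehat\beta}\ \sup_{\mathcal N}E(\widehat\beta-\beta)^2=n^{-\theta+o(1)}.$$

The rate is attained by a G-estimator (Robins, 1994). Let $f$ be the density of $S$, and let $\psi_j$ be the $j$th orthonormal Hermite function. Set
$$\xi_0=\frac14-\frac1{4s^2},\qquad d=\frac{\ell}{4v},\qquad
\omega(x)=e^{\xi_0x^2}\psi_{2k}\{(2d)^{1/2}x\},$$
where $k$ is the smallest positive even integer with $\zeta_0^{2k}\le1/n$. With $\mathbb P_n$ denoting the sample average, the estimator is
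$$\widehat\beta=\frac{\mathbb P_n\big[\{\omega(S)/f(S)\}\{A-\Phi(S)\}Y\big]}{\int\omega(x)\Phi(x)\Phi(-x)\,dx}. \tag{5.1}$$
The linear weight of MR GENIUS is replaced by an oscillating weight whose degree grows like $\log n$. An upper bound for $r$ suffices, since part of the noise can always be moved into $U$.

The proof is in Appendix B.2. Its pairing of a linear estimator with a complex-analytic two-point bound follows the general approach of Polyanskiy and Wu (2019).

**Table 1.** The exponent $\theta$ of the minimax mean squared error.

| | $r=0.05$ | $r=0.10$ | $r=0.25$ | $r=0.40$ |
|---|---|---|---|---|
| $v=0.05$ | 0.54 | 0.47 | 0.33 | 0.16 |
| $v=0.30$ | 0.69 | 0.63 | 0.46 | 0.23 |

The exponent tends to the parametric value one as $r\downarrow0$, and to zero as $r\uparrow1/2$.

## 6. Discussion

For a disease exposure, the usual majority rule on valid instruments can be replaced by a majority rule on the composition of liability. No instrument has to be valid, and no condition is needed on the covariance between selection and the causal effect. In the normal model, Theorems 3.1, 3.2 and 5.2 determine when the effect can be learned and at what polynomial rate.

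There are several limitations. The rule cannot be verified from $(S,A,Y)$, as Theorem 3.2 shows. Normality of the noise is substantive, and we claim nothing for other link functions. Only the main direct effect $b$ is arbitrary; interactions with the score must be regular. Point identification treats the score as having infinite support. The rate results concern the basic additive model, the constants in Theorem 5.1 are not optimized, and Theorem 5.2 takes the calibration of the score as known. We have not studied finite-sample performance.

## Appendix A. Proofs of identification results

### A.1 Proof of Lemma 3.1

Put $g=(\kappa_2-\kappa_1)/2$. On the closed upper half of the unit disc, with $\sqrt w$ in the first quadrant, define
$$u(w)=R^{-2}\log|F(R\sqrt w)|+\tfrac12(\kappa_1+\kappa_2)\operatorname{Re}w.$$
This function is upper semicontinuous, bounded above, and subharmonic in the interior. It is at most $-g|w|$ on the diameter and at most $B+\kappa_2$ on the arc.

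Consider the bounded harmonic functions
$$u_1(w)=\frac2\pi\operatorname{Im}\{w\log(w/i)\},\qquad u_2(w)=\frac2\pi\arg\frac{1+w}{1-w}.$$
The function $u_1$ equals $-|w|$ on the diameter and is at least $-1$ on the arc. Since $\operatorname{Re}w\,(\arg w-\pi/2)\le0$, it also satisfies $u_1(w)\le(2/\pi)\operatorname{Im}w\,\log|w|$. The function $u_2$ equals zero on the diameter and one on the arc, except at $\pm1$. For $|w|\le1/2$ it satisfies $u_2(w)\le2|w|$.

The maximum principle, which allows finitely many exceptional boundary points, gives
$$u\le gu_1+(B+\kappa_2+g)u_2.$$
Let $\delta^2\le1/2$ and $C_1=\kappa_2+2(B+\kappa_2+g)$. On the circle $|z|=\delta R$, we have $\log|F(z)|\le C_1\delta^2R^2$ everywhere. On its arc $\pi/8\le\arg z\le3\pi/8$, the last display improves this to
$$\log|F(z)|\le\delta^2R^2\{C_1-(g/2)\log(1/\delta)\}.$$
This arc is one eighth of the circle. At points with $|z|\le\delta R/2$, the Poisson kernel relative to normalized arc length is at least $1/3$. At those points, subharmonicity therefore gives
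$$\log|F(z)|\le\delta^2R^2\{C_1-(g/48)\log(1/\delta)\}.$$
Choose $\delta$ so that the expression in braces is at most $-1$. The final assertion follows on dividing by the constant factor and letting $R\to\infty$. ∎

### A.2 Proof of Theorem 3.1

*Step 1: growth and decay.* For regular $k$, put $w=t-\lambda(u)z-\alpha(u)$ and define
$$\begin{aligned}
I[k](z)&=\int\!\!\int_{-\infty}^\infty k(z,t,u)\,q(z,u)\,\phi(t)\,dt\,\nu(du),\\
J[k](z)&=\int\!\!\int_0^\infty k(z,w,u)\,q(z,u)\,\phi(w)\,dt\,\nu(du).
\end{aligned}$$
For real $x$, these equal $Q(x)E(k\mid S=x)$ and $Q(x)E(kA\mid S=x)$.

For $z=x+iy$, we have
$$|\phi(w)|\le\phi(\operatorname{Re}w)e^{\Lambda^2y^2/2},\qquad |w|^2\le(\operatorname{Re}w)^2+\Lambda^2y^2.$$
The product $kq$ is regular, and $\int\phi(t)e^{\varepsilon t^2}dt<\infty$ for $\varepsilon<1/2$. Dominated convergence and Morera's theorem show that $I[k]$ and $J[k]$ are entire. The same bounds give, for every $\varepsilon>0$,
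$$|I[k](z)|\le Ce^{\varepsilon|z|^2},\qquad |J[k](z)|\le Ce^{\varepsilon|z|^2+\Lambda^2y^2/2}. \tag{A.1}$$

For real $x$ and $j>1$, Hölder's inequality gives
$$|J[k](x)|\le\Big(\iint|k|^jq\,\phi\,dt\,d\nu\Big)^{1/j}\{Q(x)p(x)\}^{1-1/j}.$$
The same inequality holds for $I[k]-J[k]$ with $1-p$ in place of $p$. By regularity, the first factor and $Q$ are $O(e^{\varepsilon x^2})$ for every $\varepsilon>0$. Taking $j$ large and using Assumption 4, we obtain, for every $\varepsilon>0$,
$$|J[k](-x)|+|I[k](x)-J[k](x)|\le Ce^{-(\kappa-\varepsilon)x^2},\qquad x\ge0. \tag{A.2}$$
Write $N=J[1]$, $I_a=I[m_a]$ and $J_a=J[m_a]$. Note that $Q=I[1]$ and $p=N/Q$.

*Step 2: common constants.* Take two structures with the same observed law, and mark the second with tildes. An identity between entire functions that holds almost surely at $S$ holds on its support by continuity. It then holds on $\mathbb C$ by the identity theorem. In particular $\widetilde QN=Q\widetilde N$, so $p=\widetilde p$ on $\mathbb R$.

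Label the structures so that $\Lambda\ge\widetilde\Lambda$. Both then satisfy Assumptions 1 and 4 with the constants of the first. Hence (A.1) and (A.2) hold for both with the same $\Lambda$ and $\kappa$.

*Step 3: the effect among the exposed.* Put $D=J_1-J_0$. Assumption 3 gives
$$E(AY\mid S)=bp+J_1/Q,\qquad E(Y\mid S)=b+(I_0+D)/Q.$$
Therefore $Q^2\Gamma=QJ_1-I_0N-ND$. Since the conditional covariances agree,
$$F:=\widetilde Q^2ND-Q^2\widetilde N\widetilde D
=\widetilde Q^2(QJ_1-I_0N)-Q^2(\widetilde Q\widetilde J_1-\widetilde I_0\widetilde N)$$
on $\mathbb C$.

Each term in the first expression has two factors of type $J$. Thus $|F(-x)|\le Ce^{-(2\kappa-\varepsilon)x^2}$ for $x\ge0$. Each term in the second has only one such factor. Thus $|F(z)|\le Ce^{(\Lambda^2/2+\varepsilon)|z|^2}$. Both bounds hold for every $\varepsilon>0$.

Because $2\kappa>\Lambda^2/2$, Lemma 3.1 applied to $F(-z)$ gives $F\equiv0$. Dividing by $\widetilde QN=Q\widetilde N>0$ on the real line, we find
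$$\widetilde QD=Q\widetilde D. \tag{A.3}$$
This identifies $E\{Y(0)\mid S\}=E(Y\mid S)-D(S)/Q(S)$.

*Step 4: the effect in the population.* Let
$$F_1=\widetilde Q(I_1-I_0)-Q(\widetilde I_1-\widetilde I_0).$$
By (A.1), $|F_1(z)|\le Ce^{\varepsilon|z|^2}$. Subtracting (A.3) and using (A.2) gives $|F_1(x)|\le Ce^{-(\kappa-\varepsilon)x^2}$ for $x\ge0$. Lemma 3.1 with $\varepsilon<\kappa/2$ gives $F_1\equiv0$. This identifies $(I_1-I_0)/Q=E\{Y(1)-Y(0)\mid S\}$. ∎

### A.3 Proof of Theorem 3.2

For $r>1/2$, put $h(u)=2\Phi\{u/(2r-1)^{1/2}\}-1$. For $r=1/2$, put $h(u)=\operatorname{sign}(u)$. Since $U\mid V\sim N(\rho V,1-r)$, in both cases
$$E\{h(U)\mid V\}=2\Phi(V)-1.$$
The variable $\Phi(V)$ is uniform and independent of $S$, and $A=1$ exactly when $\Phi(V)>1-\Phi(S)$. Averaging over each of the two resulting intervals gives (3.2).

Now add $t\{a-\Phi(S)-h(U)\}$ to $\Pr\{Y(a)=1\mid S,Z,U\}$. For small $|t|$, the result is a probability of the form required by Assumption 3. By (3.2), the law of $(S,A,Y)$ is unchanged. The causal effect increases by the constant $t$. ∎

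### A.4 Proof of Theorem 4.1

We use the notation of Appendix A.2. Under Assumption 3\*,
$$E(AY\mid S)=bJ_1/Q,\qquad E\{(1-A)Y\mid S\}=b(I_0-J_0)/Q.$$
If two structures give the same ratio of these quantities, then
$$F:=J_1\widetilde I_0-\widetilde J_1I_0=J_1\widetilde J_0-\widetilde J_1J_0\quad\text{on }\mathbb C. \tag{A.4}$$

In part (i), Step 2 of Appendix A.2 supplies common constants $\Lambda$ and $\kappa$. In part (ii), the ratio is the odds of exposure among cases, so (A.4) still holds. By the bounds on $m_a$, the function $J_1/(I_0-J_0)$ is within constant factors of $p/(1-p)$ on $\mathbb R$, and likewise for the second structure. It follows from (A.4) that $p/\widetilde p$ and $(1-p)/(1-\widetilde p)$ are bounded above and away from zero. We may therefore again use the $\Lambda$ and $\kappa$ of the structure with larger $\Lambda$.

The first expression in (A.4) has one factor of type $J$ in each term, and the second has two. As in Step 3, $F\equiv0$. As in Step 4, this implies $I_1\widetilde I_0-\widetilde I_1I_0\equiv0$. Hence the risk ratio $I_1/I_0$ is identified in both parts. In part (i), $F\equiv0$ also identifies
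$$E\{Y(0)\mid S\}=E(AY\mid S)\,I_0/J_1.$$

For the last assertion, take $h$ from Theorem 3.2 and $|t|\le1/4$, and set
$$\Pr\{Y(a)=1\mid S,Z,U\}=\frac{1+t\{a-h(U)\}}{2\{1+t\Phi(S)\}}.$$
By (3.2), $\Pr(Y=1\mid A,S)=1/2$ for every $t$, whereas the risk ratio is $1+t$. ∎

## Appendix B. Proofs of estimation results

### B.1 Proofs of Lemma 5.1 and Theorem 5.1

In $\mathcal M$, both $|m_1-m_0|$ and $|m_1-Em_0|$ are at most one. Thus $|T|\le p$ and $|K-\beta|\le1-p$ on the real line. Integrating $\phi$ along a horizontal line gives $|\Phi(x+iy)|\le e^{y^2/2}$. Hence $K,T$ and $p$ are entire and bounded in modulus by $e^{\Lambda^2y^2/2}$. On $\mathbb R$, each is Lipschitz with constant $0.4\Lambda$, so $\Gamma$ is Lipschitz with constant $1.2\Lambda$. Setting $x=0$ in Assumption 4 shows that $C_0\ge1$.

*Proof of Lemma 5.1.* Let $F(z)=K(-z)-\widetilde K(-z)$. For $0\le x\le R$, (3.1) gives
$$|F(x)|\le e^{-2\kappa R^2}+p(-x)^2+\widetilde p(-x)^2\le3C_0^2e^{-2\kappa x^2}.$$
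Apply Lemma 3.1 to $F/(3C_0^2)$, with $B=\kappa_1=\Lambda^2/2$ and $\kappa_2=2\kappa$. Evaluating at $z=-\delta R/2$ gives
$$|\beta-\widetilde\beta|\le3C_0^2e^{-\delta^2R^2}+2C_0e^{-\kappa\delta^2R^2/4}.\qquad∎$$

*Coverage.* Condition on the scores. There are at most $n^{1/2}$ retained bins. Put $t_n=2n^{-1/4}(\log n)^{1/2}$. By Hoeffding's inequality, the averages of $A$, $Y$ and $AY$ in all retained bins are within $t_n$ of their conditional means, except with probability at most $6n^{-15/2}\le1/n$.

On this event, replacing the three averages by their means changes $\widehat\Gamma$ by at most $3t_n$. The result is the bin average of $\Gamma(S_i)$ plus the bin covariance of $p(S_i)$ and $E(Y\mid S_i)$. This covariance is at most $0.4\Lambda n^{-1/4}$ in absolute value. Hence, throughout each retained bin,
$$|\widehat\Gamma-\Gamma|\le3t_n+1.6\Lambda n^{-1/4}\le\varepsilon_n.$$

*Part (i).* Any two structures contributing to $\mathcal C_n$ satisfy $|\Gamma-\widetilde\Gamma|\le2\varepsilon_n$ on retained bins. Take $R^2=\eta\log n$ with $\eta>0$ small. For large $n$, every bin meeting $[-R,0]$ has probability at least $n^{-3/8}$, and $2\varepsilon_n\le e^{-2\kappa R^2}$.

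By Chebyshev's inequality, each such bin fails to be retained with probability $O(n^{-5/8})$. There are $O(Rn^{1/4})$ of them, so all are retained with probability tending to one. Lemma 5.1 gives the claim.

*Part (ii).* Similarly, there is a fixed interval $I\subset[-D,D]$ of positive length that is covered by retained bins with probability tending to one. On this event, $F=\Gamma-\widetilde\Gamma$ satisfies $|F|\le2\varepsilon_n$ on $I$. It also satisfies $|F(z)|\le4e^{\Lambda^2|z|^2}$ on $\mathbb C$.

Let $R\ge D$, $L=16D/|I|$ and $M=4e^{\Lambda^2L^2R^2}$. Let $P$ be the Taylor polynomial of $F$ of degree $j$ at zero. Cauchy's estimates on the circle of radius $LR$ give
$$\sup_I|F-P|\le M\{D/(LR)\}^j,\qquad \sup_{[-R,0]}|F-P|\le M2^{-j}.$$
The Chebyshev growth inequality for polynomials gives $\sup_{[-R,0]}|P|\le(8R/|I|)^j\sup_I|P|$. Combining these bounds,
$$\sup_{[-R,0]}|F|\le2\varepsilon_n(8R/|I|)^j+2M2^{-j}.$$
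Take $j=\lceil CR^2\rceil$ with $C$ large, and then $R^2=\eta\log n/\log\log n$ with $\eta$ small. For large $n$, each term is at most $e^{-2\kappa R^2}/2$. Lemma 5.1 completes the proof. ∎

### B.2 Proof of Theorem 5.2

*Preliminaries.* Write $W(x)=\Phi(x)\Phi(-x)$. We may center $h$, so that $Eh(U)=0$ and $|h|\le1$. Then
$$\Gamma=\beta W+\mathcal Hh,\qquad \mathcal Hh(x)=E[h(U)\Phi\{(x+\rho U)/\sigma\}].$$
Put $g(u)=\phi(u)^{-1}\int_u^\infty h\phi$. Since $h$ is centered, $|g(u)|\le\Phi(-|u|)/\phi(u)\le(\pi/2)^{1/2}$. Integration by parts and symmetry of the bivariate normal density give
$$\mathcal Hh(x)=\frac\rho\sigma\,\phi(x)\int g(u)\,\phi\{(u+\rho x)/\sigma\}\,du. \tag{B.1}$$
By linearity, this formula holds for every bounded, centered, complex-valued $h$.

We also use the identity of Owen (1956),
$$W(x)=\frac1\pi\int_0^1\frac{e^{-(1+t^2)x^2/2}}{1+t^2}\,dt. \tag{B.2}$$
To check it, note that both sides equal $1/4$ at zero and have derivative $\phi(1-2\Phi)$.

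Put $\xi_-=1/2$, $\xi_+=1/(2\sigma^2)$ and $d_\pm=\xi_\pm-\xi_0$. Then $d_-=1/(4v)$ and $d_+=\ell^2/(4v)$, so $d^2=d_-d_+$. The Möbius map
$$\zeta(\xi)=\frac{\xi-\xi_0-d}{\xi-\xi_0+d}$$
takes the half-plane $\operatorname{Re}\xi>\xi_0$ onto the unit disc. It satisfies $\zeta(\xi_\pm)=\pm\zeta_0$ and $\zeta(1)=\zeta_1$. It therefore takes the open disc with diameter $(\xi_-,\xi_+)$ onto $|\zeta|<\zeta_0$.

*Upper bound.* Recall that
$$\psi_j(t)=(2^jj!\pi^{1/2})^{-1/2}H_j(t)e^{-t^2/2},\qquad \sum_{j\ge0}H_j(t)\frac{y^j}{j!}=e^{2ty-y^2}.$$
For real $\xi>\xi_0$ and $D=\xi-\xi_0+d$,
$$\int e^{-Dx^2+2(2d)^{1/2}xy-y^2}\,dx=(\pi/D)^{1/2}e^{-\zeta(\xi)y^2}.$$
Comparing coefficients of $y^{2k}$, with $k$ even, gives
$$\int\omega(x)e^{-\xi x^2}dx=\pi^{1/4}D^{-1/2}\Big\{\binom{2k}{k}4^{-k}\Big\}^{1/2}\zeta(\xi)^k\ \ge0.$$
Insert this in (B.2) and keep only $t\in[1-1/k,1]$. For large $k$, the denominator of (5.1) satisfies
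$$\Delta:=\int\omega W\ge ck^{-5/4}\zeta_1^k. \tag{B.3}$$

The bias of (5.1) is $\Delta^{-1}\int\omega\,\mathcal Hh$. Put $\chi=\{d/(\sigma^2d_+)\}^{1/2}$. Completing the square, and using $d_+-d_-=\rho^2/(2\sigma^2)$ and $d^2=d_-d_+$, gives
$$\begin{aligned}
&\int e^{(\xi_0-d)x^2+2(2d)^{1/2}xy-y^2}\,\phi(x)\,\phi\{(u+\rho x)/\sigma\}\,dx\\
&\qquad=C_2\exp\{-\chi^2u^2/2-2\chi u\,\zeta_0^{1/2}y-\zeta_0y^2\},
\end{aligned}$$
where $C_2=(2\pi)^{-1}\{\pi/(d_++d)\}^{1/2}$. Comparing coefficients again,
$$\int\omega(x)\,\phi(x)\,\phi\{(u+\rho x)/\sigma\}\,dx=C_2\,\zeta_0^k\,\psi_{2k}(\chi u).$$
Since $\int t^2\psi_j^2(t)\,dt=j+1/2$, the Cauchy–Schwarz inequality gives $\int|\psi_{2k}|=O(k^{1/2})$. The weight $\omega$ is integrable because $\xi_0<1/4<d$. By (B.1) and Fubini's theorem,
$$\Big|\int\omega\,\mathcal Hh\Big|\le Ck^{1/2}\zeta_0^k. \tag{B.4}$$

Because $0\le Y\le1$ and $W(x)\le e^{-x^2/2}$,
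$$n\Delta^2\operatorname{var}(\widehat\beta)\le\int\frac{\omega^2W}{f}
\le C\int\psi_{2k}^2\{(2d)^{1/2}x\}\,e^{-\mu x/s^2}dx\le e^{O(\sqrt k)}. \tag{B.5}$$
The last step uses the Laguerre identity
$$\int\psi_j^2(t)e^{yt}dt=e^{y^2/4}\sum_{i=0}^j\binom ji\frac{(y^2/2)^i}{i!}\le e^{y^2/4+|y|\sqrt{2j}}.$$
Combining (B.3)–(B.5), the mean squared error is at most
$$e^{O(\sqrt k)}\zeta_1^{-2k}(\zeta_0^{2k}+n^{-1})=n^{-\theta}e^{O(\sqrt{\log n})}.$$

*Lower bound.* For $\operatorname{Re}\gamma>0$, the bounded odd function $h(u)=(1+2\gamma)ue^{-\gamma u^2}$ has $g(u)=e^{-\gamma u^2}$. By (B.1),
$$\mathcal Hh(x)=\rho\{2\pi(1+2\gamma\sigma^2)\}^{-1/2}e^{-\xi x^2},\qquad
\xi=\frac12+\frac{\gamma\rho^2}{1+2\gamma\sigma^2}.$$
The map $\gamma\mapsto\xi$ takes the right half-plane onto the open disc with diameter $(\xi_-,\xi_+)$. Let $\xi(\zeta)$ be the inverse of $\zeta(\xi)$. For each $|\zeta|<\zeta_0$, we thus have an odd function $h^\zeta$ with
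$$\mathcal Hh^\zeta(x)=e^{-\xi(\zeta)x^2}.$$
It depends holomorphically on $\zeta$, and its supremum norm is bounded for $\zeta$ in compact subsets of this disc.

Expand
$$e^{-\xi(\zeta)x^2}=\sum_{j\ge0}e_j(x)\zeta^j,\qquad|\zeta|<1.$$
Fix $0<\zeta'<\zeta_0$ and $\zeta_1<\zeta''<1$. Cauchy's formula on $|\zeta|=\zeta'$ gives $e_j=\mathcal Hh_j$ for odd functions $h_j$ with $\|h_j\|_\infty\le C(\zeta')^{-j}$. Since $e_j$ is real, we may take $h_j$ real.

Define $\|e\|^2=\int e^2f/W$. The normal tail bound gives
$$f(x)/W(x)\le C(1+|x|)\,e^{2\xi_0x^2+\mu x/s^2}.$$
On $|\zeta|=\zeta''$, the quantity $\operatorname{Re}\xi(\zeta)-\xi_0$ is bounded below by a positive constant. Cauchy's formula on this circle therefore gives $\|e_j\|\le C(\zeta'')^{-j}$.

As $\zeta([1/2,1])=[-\zeta_0,\zeta_1]$, identity (B.2) shows that $W=\sum_jc_je_j$ with real coefficients satisfying $|c_j|\le\zeta_1^j$. For an integer $m$, put $h_*=\sum_{j\le m}c_jh_j$. Then
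$$\|h_*\|_\infty\le C(\zeta_1/\zeta')^m,\qquad \|W-\mathcal Hh_*\|\le C(\zeta_1/\zeta'')^m.$$

Compare two structures with binary outcomes. In the first, $\Pr\{Y(a)=1\mid S,Z,U\}=1/2$. In the second,
$$\Pr\{Y(a)=1\mid S,Z,U\}=\tfrac12+\beta_m\{a-\Phi(S)-h_*(U)\},\qquad\beta_m=\epsilon(\zeta'/\zeta_1)^m.$$
Both belong to $\mathcal N$ if $\epsilon>0$ is small enough, independently of $m$. They have the same law of $(S,A)$. In the second,
$$E(Y\mid A,S)-\tfrac12=\beta_m\{A-\Phi(S)\}\,\frac{W(S)-\mathcal Hh_*(S)}{W(S)}.$$
The $\chi^2$ divergence of the second observed law from the first is therefore
$$4\beta_m^2\|W-\mathcal Hh_*\|^2\le C(\zeta'/\zeta'')^{2m}.$$

Choose the smallest $m$ with $(\zeta'/\zeta'')^{2m}\le1/n$. The $n$-sample $\chi^2$ divergence is then bounded. Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2) shows that the minimax risk is at least
$$c\beta_m^2\ge cn^{-\theta'},\qquad\theta'=\frac{\log(\zeta_1/\zeta')}{\log(\zeta''/\zeta')}.$$
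Finally, $\theta'\to\theta$ as $\zeta'\uparrow\zeta_0$ and $\zeta''\uparrow1$. ∎

## References

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. *Int. J. Epidemiol.* **44** 512–525.

Burgess, S. and Labrecque, J. A. (2018). Mendelian randomization with a binary exposure variable: interpretation and presentation of causal estimates. *Eur. J. Epidemiol.* **33** 947–952.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics* **32** 189–218.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *J. R. Stat. Soc. B* **82** 39–67.

Eckles, D., Ignatiadis, N., Wager, S. and Wu, H. (2020). Noise-induced randomization in regression discontinuity designs. arXiv:2004.09458.

Falconer, D. S. (1965). The inheritance of liability to certain diseases, estimated from the incidence among relatives. *Ann. Hum. Genet.* **29** 51–76.

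Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. *J. R. Stat. Soc. B* **80** 793–815.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* **8** 227–231.

Heckman, J. J. (1978). Dummy endogenous variables in a simultaneous equation system. *Econometrica* **46** 931–959.

Howe, L. J., Tudball, M., Davey Smith, G. and Davies, N. M. (2022). Interpreting Mendelian-randomization estimates of the effects of categorical exposures such as disease status and educational attainment. *Int. J. Epidemiol.* **51** 948–957.

Imbens, G. W. (2003). Sensitivity to exogeneity assumptions in program evaluation. *Amer. Econ. Rev.* **93**(2) 126–132.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. *J. Amer. Statist. Assoc.* **111** 132–144.

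Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

Lewbel, A. (2012). Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* **30** 67–80.

Liu, J., Park, C., Richardson, D. and Tchetgen Tchetgen, E. J. (2026). The multiplicative quasi-instrumental variable model. arXiv:2605.03911.

Miao, W., Ding, P. and Geng, Z. (2016). Identifiability of normal and normal mixture models with nonignorable missing data. *J. Amer. Statist. Assoc.* **111** 1673–1683.

Owen, D. B. (1956). Tables for computing bivariate normal probabilities. *Ann. Math. Statist.* **27** 1075–1090.

Pan, Z., Wang, Z., Zhang, J. and Zhou, Y. (2024). Marginal treatment effects in the absence of instrumental variables. arXiv:2401.17595.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

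Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Comm. Statist. Theory Methods* **23** 2379–2412.

Sun, B., Cui, Y. and Tchetgen Tchetgen, E. (2022). Selective machine learning of the average treatment effect with an invalid instrumental variable. *J. Mach. Learn. Res.* **23**.

Tchetgen Tchetgen, E., Sun, B. and Walter, S. (2021). The GENIUS approach to robust Mendelian randomization inference. *Statist. Sci.* **36** 443–464.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Ye, T., Liu, Z., Sun, B. and Tchetgen Tchetgen, E. (2024). GENIUS-MAWII: for robust Mendelian randomization with many weak invalid instruments. *J. R. Stat. Soc. B* **86**. arXiv:2107.06238.
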